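# The price of the scale factor in connected facility leasing problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In connected facility leasing and in its multi-commodity version, facilities are leased for one of $K$ durations and linked by permanent core edges, which cost $M$ times their length. De Lima, San Felice and Lee gave constant-factor approximations for $M=1$, and their method loses a factor proportional to $M$ in general. We ask how much of this loss is necessary, and show that it is triply logarithmic. Let $\kappa=\min\{K,\lceil\lg M\rceil+1\}$. For both problems we give a randomized algorithm with expected ratio $O(\lg\lg(\kappa+3))$, which runs in polynomial time for every fixed $M$. Conversely, for all fixed $K$ and $M$ with $\kappa$ large, approximation within $\Omega(\lg\lg\kappa)$ is NP-hard. If core edges are also leased, the loss can be logarithmic in the smallest scale factor, unless P = NP.

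**Keywords:** leasing optimization, connected facility location, multi-commodity, approximation algorithms, hardness of approximation

## 1 Introduction

In a **leasing problem**, a resource is available only for the period that was paid for, and longer periods have better rates. Meyerson [15] introduced this model, and Anthony and Gupta [1] studied it for offline network design. For the **facility leasing problem** (FLe), Nagarajan and Williamson [16] gave a primal-dual 3-approximation.

In **connected facility location**, facilities must be linked by core edges, whose cost is a scale factor $M\ge1$ times their length. Both this problem and its multi-commodity version have approximation ratios independent of $M$ [8]. So does the **multi-commodity rent-or-buy problem**, in which every point is a free facility [11].

De Lima, San Felice and Lee [12] combined the two models. With a permanent core they defined **connected facility leasing** (CFLe) and **multi-commodity connected facility leasing** (MCFLe). With a leased core they defined the **leasing-connected** variants LeCFLe and MLeCFLe. For $M=1$ they obtained ratios 7.39 for CFLe and 8 for MCFLe, which imply ratio $O(M)$ in general. They showed that their CFLe algorithm does lose $\Omega(M)$, and left open whether a constant ratio is possible. We know of no published improvement.

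### 1.1 Our contribution

We regard $M$ as a constant, as the definitions in [12] do, and ask how the best achievable ratio depends on it. Trevisan [19] studied the analogous question for the set size in set cover. Throughout, $K$ is the number of facility lease types and
$$\kappa:=\min\{K,\lceil\lg M\rceil+1\}.$$

**Table 1.** Our results. The algorithm is randomized and takes time $|I|^{O(M^4)}$ on instance $I$. The lower bounds hold for sufficiently large $\kappa$ and $\gamma_1^E$, where $\gamma_1^E$ is the smallest edge scale factor.

| problem | from [12] | expected ratio | NP-hard within |
|---|---|---|---|
| CFLe | $O(M)$ | $O(\lg\lg(\kappa+3))$ | $\Omega(\lg\lg\kappa)$ |
| MCFLe | $O(M)$ | $O(\lg\lg(\kappa+3))$ | $\Omega(\lg\lg\kappa)$ |
| LeCFLe, MLeCFLe | only $\gamma_1^E=1$ treated | – | $\Omega(\lg\gamma_1^E)$ |

Thus, unless NP $\subseteq$ BPP, the best ratio for large fixed $M$ and unrestricted $K$ is $\Theta(\lg\lg\lg M)$. For large fixed $K$, the worst case over fixed values of $M$ is $\Theta(\lg\lg K)$. If $K$ and $M$ are part of the input, no constant ratio is possible unless P = NP.

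The lower bounds (Sections 2 and 3) use lease types to simulate the commodities of Ravi and Sinha [17], whose facility location problem is logarithmically hard when the number of commodities is part of the input. We have only constantly many types, so we reuse them at distant points. The trade-off between coverage and distance follows Guha and Khuller [9].

The algorithm (Section 4) has two stages. The first rounds a linear program $O(\lg L)$ times, where $L=\Theta(\lg(\kappa+1))$, and leaves each client unserved with probability at most $1/L$. The second can therefore afford to stretch distances by $L$. This slack lets it split the hard remaining clients into groups of bounded size, which it solves exactly.

## 2 Connected facility leasing

An instance of CFLe has a metric $(V,d)$, facilities $F\subseteq V$, a root $r\in F$, durations $\delta_1,\dots,\delta_K$, prices $\gamma_k^f$ with $\gamma^r_k=0$, a scale factor $M\ge 1$, and client sets $D_1,\dots,D_T\subseteq V$. A **lease** $\lambda=(f,k,\hat t)$ costs $\gamma(\lambda)=\gamma_k^f$ and is active during $[\hat t,\hat t+\delta_k)$. A solution buys leases and a core that connects the leased facilities to $r$. It pays for the leases, $M$ times the length of the core, and the distance from each client of $D_t$ to a lease active at $t$.

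We start from label cover. An instance is a bipartite graph with a map $p_e:\Sigma\to\Sigma$ for each edge $e=uv$. A labeling of the vertices satisfies $e$ if $p_e$ maps the label of $u$ to that of $v$.

**Theorem 1 ([2, 6, 18]).** *For every $\varepsilon\in(0,1/2]$ there are $\Delta,|\Sigma|\le\varepsilon^{-O(1)}$ such that it is NP-hard to distinguish satisfiable $\Delta$-regular instances from those in which every labeling satisfies at most an $\varepsilon$ fraction of the edges.*

The next lemma uses the hypercube form of the reduction of Lund and Yannakakis [14].

**Lemma 1.** *For every integer $\tau\ge2$ there are $m,\Delta'\le2^{\tau^{O(1)}}$ with the following property. Given $N$ and a system of nonempty sets on $mN$ elements whose incidence graph has maximum degree at most $\Delta'$, it is NP-hard to distinguish these cases:*

- *(yes) some $N$ sets cover all elements;*
- *(no) any $\tau N$ sets miss at least a fraction $\eta:=2^{-16\tau-1}$ of the elements.*

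*Proof.* Apply Theorem 1 with $\varepsilon=1/(256\tau^2)$, and let $N$ be the number of vertices. The elements are the pairs $(e,S)$ with $S\subseteq\Sigma$, and there is a set for each vertex and label. For $e=uv$, element $(e,S)$ belongs to set $(u,a)$ if $p_e(a)\in S$, and to set $(v,b)$ if $b\notin S$. A satisfying labeling gives a cover by $N$ sets.

In the other case, any $\tau N$ sets give each vertex a list of labels. At most $N/8$ lists have more than $8\tau$ labels, and their vertices touch at most a quarter of the edges. By choosing labels from the lists at random, we see that at most a fraction $64\tau^2\varepsilon=1/4$ of the edges have two short lists containing a satisfying pair.

For each remaining edge, at least a fraction $2^{-16\tau}$ of the subsets $S$ avoid the image of the list of $u$ and contain the list of $v$. The corresponding elements are uncovered. □

**Theorem 2.** *There are absolute constants $c,\kappa_0>0$ such that, for all fixed $K$ and $M$ with $\kappa\ge\kappa_0$, it is NP-hard to approximate CFLe within $c\lg\lg\kappa$.*

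*Proof.* Take a system from Lemma 1 and let
$$\beta=\tau/\eta,\qquad K_0=(\Delta'+2)^{\beta+1},\qquad M_0=m\beta^{2K_0}.$$
Both $K_0$ and $\lg M_0$ are $2^{2^{O(\tau)}}$. We may therefore choose $\tau=\Omega(\lg\lg\kappa)$ with $K\ge K_0$ and $M\ge M_0$. We may also assume $N\ge\beta$.

*The metric.* Let $\Gamma$ be the incidence graph together with a path through one element of each component. Color the elements greedily with $K_0$ colors, so that elements within distance $\beta$ in $\Gamma$ get different colors. The metric is that of $\Gamma$ truncated at $\beta$, with a new root $r$ at distance $\beta$ from all other points. The facilities are $r$ and the sets.

*The leases.* Put $\delta_0=1$ and $\delta_k=\beta^{2k}\delta_{k-1}$. For a set $f$, let $\gamma_k^f=\beta^{2k}$ if $f$ contains an element of color $k$, and $\gamma_k^f=\beta^{2k+1}$ otherwise. Prices increase with the duration, and prices per unit of time decrease.

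*The clients.* Choose a multiple $W$ of $\beta^{2K_0}$ with $M/2\le mW\le M$. A **burst** at an element of color $k$ consists of $\beta^{2k}$ clients at that element, at instants $\delta_{k-1}$ apart. Each element has $W$ clients, arranged in bursts. All bursts are placed one after another, with gaps longer than $\delta_K$. The instance has polynomial size, and it has between $MN/2$ and $MN$ clients.

In the yes case, every vertex of the connected graph $\Gamma$ is within distance 2 of the cover. Hence a core of length at most $5N+\beta\le6N$ connects the cover to $r$. Each burst of color $k$ is served by one lease of type $k$ at an adjacent set. The total cost is at most $6MN+2MN=8MN$.

In the no case, divide the price of each lease equally among its clients, which all lie in one burst. Call a client **cheap** if both its distance and its share are less than $\beta$. Consider a cheap client at an element $x$ of color $k$.

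- A shorter lease would serve only this client, at price at least $\beta^2$.
- A longer lease, or a type-$k$ lease of price $\beta^{2k+1}$, would give it a share of at least $\beta$.

So its facility is a set at distance less than $\beta$ that contains an element of color $k$. By the coloring, that element is $x$.

If the core has at least $\tau N/2$ edges, it costs at least $\tau MN/2$. Otherwise it touches at most $\tau N$ sets, so at least an $\eta$ fraction of the clients are not cheap. They pay at least $\eta\beta MN/2=\tau MN/2$. The gap is $\tau/16$. □

The matching upper bound is Corollary 1 below.

## 3 Leasing-connected facility leasing

In LeCFLe, core edges are leased too. An edge lease of type $k$ lasts $\delta_k^E$ and costs $\gamma_k^E$ times the length of the edge. Whenever a facility serves a client, it must be connected to $r$ by active edges. The bounds of [12] assume that the smallest factor $\gamma_1^E$ is 1. The next theorem shows that a triply logarithmic dependence on this factor is impossible, unless P = NP.

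**Theorem 3.** *There is an absolute constant $c>0$ such that, for every sufficiently large fixed $\gamma_1^E$, it is NP-hard to approximate LeCFLe within $c\lg\gamma_1^E$. This holds with two edge lease types, and with $K$ and $\gamma_2^E$ depending only on $\gamma_1^E$.*

*Proof.* Use the preceding construction with the largest $\tau$ for which $\beta\le\gamma_1^E$, so that $\tau=\Omega(\lg\gamma_1^E)$. Take $K=K_0$ and $M=\max\{M_0,2\gamma_1^E\}$. Edge leases of type 1 last one instant. Those of type 2 last the whole horizon and have factor $M$. The yes case is unchanged.

In the no case, apply the same argument with the edges of type 2 as the core. Consider a cheap client at an element that the sets touched by this core do not cover. Its facility needs an incident edge lease of type 1, which costs at least $\beta$. No two clients share an instant, so these leases are distinct, and the same bound follows. □

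## 4 Multi-commodity connected facility leasing

In MCFLe there is no root, the core is a forest, and a set $P_t$ of pairs of points arrives at each instant $t$. A pair $(u,v)\in P_t$ follows a route from $u$ to $v$. It may **hop** for free between two facilities that lie in the same core tree and have leases active at $t$. It pays the distance for all other parts of its route. MLeCFLe is the same problem with leased core edges.

**Theorem 4.** *Theorem 2 holds for MCFLe, and Theorem 3 holds for MLeCFLe.*

*Proof.* Pair every client with $r$. The yes cases are unchanged. In the no cases, a route without a hop between distinct facilities costs at least $\beta$. Otherwise, assign the client to the lease at which its first such hop starts. That facility has an incident active core edge, and the previous arguments apply. □

The rest of this section proves the upper bound.

**Theorem 5.** *MCFLe has a randomized algorithm with running time $|I|^{O(M^4)}$ and expected cost $O(\lg\lg(\kappa+3))\cdot\mathrm{opt}$.*

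All hidden constants are absolute, and $R:=\max\{8,\lceil M\rceil\}$. For a tree or forest $A$, we write $d(A)$ for its length. Distances to a tree, and its diameter $\operatorname{diam}A\le d(A)$, refer to its vertex set. Isolated vertices count as trees, and we identify an edge set with any of its spanning forests.

For the analysis, we embed $V$ isometrically in $\ell_\infty^{|V|}$ and view edges as straight segments.

### 4.1 From pairs to requests

We use the prize-collecting clustering of Bateni, Hajiaghayi and Marx. In their terminology, the set $W$ below consists of the vertices whose colors $H$ exhausts.

**Theorem 6 ([4]).** *Given a graph with edge lengths and vertex potentials $\phi\ge0$, one can find in polynomial time a forest $Z$ of length at most $2\sum_v\phi_v$ with the following property. For every subgraph $H$ there is a vertex set $W$ with $\phi(W)\le d(H)$ such that any two vertices outside $W$ that are connected in $H$ are connected in $Z$.*

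For a forest $B$, contract each tree $A$ and give it potential $5d(A)$. Let $\mathrm{cl}(B)$ be $B$ together with the resulting forest $Z$. Then $d(\mathrm{cl}(B))\le11d(B)$.

**Lemma 2.**

*(a) Trees $A,A'$ of $B$ with $d(A,A')<5\min\{\operatorname{diam}A,\operatorname{diam}A'\}$ are connected in $\mathrm{cl}(B)$.*

*(b) Suppose a route from $u$ to $v$ hops within trees of $B$ and pays $\omega$. Then either $d(u,v)\le2\omega$, or some hop starts at a point $x$ and some hop ends at a point $y$ such that $x,y$ are connected in $\mathrm{cl}(B)$ and $d(u,x)+d(y,v)\le2\omega$.*

*Proof.* For (a), let $H$ be a shortest edge between the two trees. Neither tree can belong to $W$.

For (b), shortcut the route so that it uses each tree at most once. Let $H$ consist of its paid steps between trees. The trees in $W$ have total length at most $\omega/5$. If all hops are in these trees, then $d(u,v)\le2\omega$. Otherwise take the first and last hops in trees outside $W$. □

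Compute a constant-factor solution $B_0$ of the rent-or-buy instance obtained by ignoring time and leases [11]. It costs $O(\mathrm{opt})$. The trees of $B_1:=\mathrm{cl}(B_0)$ are called **anchors**.

Suppose a pair $(u,v)$ pays $\omega$ in this solution. If $d(u,v)\le8\omega$, we connect it directly and discard it. Otherwise, each of its endpoints becomes a **request** $j$, with the time $t_j$ of the pair and with **reach** $\ell_j:=d(u,v)/2$. Lemma 2(b) gives each request an anchor $A(j)$ such that
$$\operatorname{diam}A(j)\ge\ell_j,\qquad s_j:=d(j,A(j))\le\ell_j/2,\qquad\sum_js_j=O(\mathrm{opt}).$$

A facility is **eligible** for $j$ if its core tree has diameter at least $\ell_j$. Adding edges preserves eligibility. A **plan** buys core edges and leases, and handles each request $j$ in one of two ways:

- it rejects $j$, at cost $\ell_j$; or
- it assigns $j$ to a lease active at $t_j$ at an eligible facility $f$, at cost $d(j,f)$.

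**Lemma 3.** *A plan of cost $C$ yields, in polynomial time, an MCFLe solution of cost $O(C+\mathrm{opt})$. Moreover, some plan of cost $O(\mathrm{opt})$ assigns requests $j$ only to facilities $f_j$ with $d(j,f_j)\le\ell_j/2$.*

*Proof.* Apply $\mathrm{cl}$ to the core of the plan. Suppose both endpoints of a pair are assigned within their reach $\ell$. Their facilities are then at distance at most $4\ell$, and so they are connected by Lemma 2(a). Every other pair has paid at least $\ell$, and we connect it directly at cost $2\ell$.

For the second statement, keep the leases of an optimal solution and apply $\mathrm{cl}$ to its core. Suppose $(u,v)$ pays $\omega$ in the optimum. Reject both endpoints if $d(u,v)\le8\omega$. Otherwise assign them to the leases at the points $x,y$ of Lemma 2(b). Here $d(u,x)+d(y,v)<d(u,v)/4$ and $d(x,y)\ge d(u,v)/2$, as required. □

Fix this second plan as the **reference plan**, and let $\mathcal T^*$ be its core.

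### 4.2 Default leases

As in [12], we solve a facility leasing problem that ignores connectivity. We need in addition that requests sharing a lease have connected anchors. We obtain this by filtering [13] a linear program that guesses the size of the final tree of each anchor.

**Lemma 4.** *In polynomial time we can reject requests of total reach $O(\mathrm{opt})$, and find a forest $B$ and a multiset $X_0$ of leases with the following properties. Each remaining request $j$ has a **default lease** in $X_0$, active at $t_j$, at a facility $g_j$, and:*

*(a) $B$ connects all points that $\mathrm{cl}(B_1)$ connects;*

*(b) $M\,d(B)+\gamma(X_0)+\sum_jd(j,g_j)=O(\mathrm{opt})$;*

*(c) requests with the same default lease have their anchors in the same tree of $B$.*

*Proof.* Let $\rho$ range over the powers of two between half the smallest positive distance and the largest distance. We use nonnegative variables:

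- $y_e$ for edges, $z_{\lambda,\rho}$ for leases, and $p_j$ for rejections;
- $q_{A,\rho}$ for anchors of requests, with $\sum_\rho q_{A,\rho}=1$;
- $x_{j,\lambda,\rho}\le z_{\lambda,\rho}$, whenever $\lambda$ is active at $t_j$ and $d(\lambda,A(j))\le2\rho$.

For all $j$ and $\rho$, require
$$p_j+\sum_\lambda\sum_{\rho'\le\rho}x_{j,\lambda,\rho'}\ \ge\ \sum_{\rho'\le\rho}q_{A(j),\rho'}.$$
Whenever $d(A,A')\le4\rho$, require that the capacities $y$, with anchors contracted, support a flow from $A$ to $A'$ of value at least
$$\sum_{\rho'\ge\rho}(q_{A,\rho'}+q_{A',\rho'})-1.$$
Minimize $M\sum d(e)y_e+\sum\gamma(\lambda)z_{\lambda,\rho}+\sum d(j,\lambda)x_{j,\lambda,\rho}+\sum\ell_jp_j$.

The optimum is $O(\mathrm{opt})$. To see this, let $U=\mathrm{cl}(\mathcal T^*\cup B_1)$. By Lemma 2(a), $U$ connects each $f_j$ to $A(j)$. Give each anchor and each reference lease the value $\rho$ for which its tree in $U$ has diameter in $[\rho,2\rho)$. Set $q,z,x,p$ accordingly, and let $y$ indicate $\mathrm{cl}(U)$. The flow constraints hold by Lemma 2(a).

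Now take an optimal fractional solution. Let $\bar\rho(A)$ be the largest $\rho$ with $\sum_{\rho'\ge\rho}q_{A,\rho'}\ge2/3$. Connect every two anchors with $d(A,A')\le4\min\{\bar\rho(A),\bar\rho(A')\}$. The vector $3y$ is a fractional Steiner forest for these demands, so length $6\sum d(e)y_e$ suffices [7]. Add $\mathrm{cl}(B_1)$ to obtain $B$.

Reject $j$ if $p_j\ge1/6$. For each other request, keep only the variables $x_{j,\lambda,\rho}$ with $\rho\le\bar\rho(A(j))$. They sum to at least $1/6$. If two requests keep the same pair $(\lambda,\rho)$, their anchors are within $4\rho$ and hence connected in $B$.

Thus, after multiplication by 6, the kept variables split into fractional FLe solutions, one for the requests anchored in each tree of $B$. Each $z_{\lambda,\rho}$ is used by at most one tree. The algorithm of [16] costs at most three times the fractional optimum, and we run it for each tree separately. □

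Put $a_j:=s_j+d(j,g_j)$, so that $\sum_ja_j=O(\mathrm{opt})$. If $a_j=0$, the default lease serves $j$ at no further cost. From now on, "request" means a remaining request with $a_j>0$, and $B$ is always part of the core.

### 4.3 Small pieces

We now replace $\mathcal T^*$ by small pieces attached to $B$, in the spirit of restricted Steiner trees [5]. Let $D^*$ be the set of requests that the reference plan assigns.

For $j\in D^*$, consider the anchors $A$ that are connected to $A(j)$ in $B$ and satisfy $d(f_j,A)\le\operatorname{diam}A$. The anchor $A(j)$ is one of them. Let $A_j$ be one closest to $f_j$, and put $\sigma_j:=d(f_j,A_j)$. Then
$$\sigma_j\le d(j,f_j)+s_j\le\ell_j,$$
and an edge of length $\sigma_j$ makes $f_j$ eligible for $j$. If $\sigma_j\in(R^{b-1},R^b]$, we say that $j$ is in **band** $b$. A **piece** is a set of at most $R^2$ edges.

**Lemma 5.** *There are a finite family of nonempty sets in $\ell_\infty^{|V|}$, called **cells**, with weights $\mu$ of total $O(\mathrm{opt}/M)$, and a set $Y_j$ of cells for each $j\in D^*$, such that:*

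*(a) every cell of $Y_j$ lies within distance $\sigma_j/4$ of $f_j$;*

*(b) for each cell, the requests whose sets $Y_j$ contain it lie in at most five bands;*

*(c) every $G\subseteq D^*$ can be partitioned into blocks, each with a piece that has no more edges than the block has requests. Adding this piece to $B$ makes $f_j$ eligible for every $j$ in the block. The pieces have total length*
$$O\Big(\mu\Big(\bigcup_{j\in G}Y_j\Big)+\frac1M\sum_{j\in G}\sigma_j\Big).$$

*Proof.* If $\sigma_j=0$, take $Y_j=\emptyset$ and use an empty piece. There are two kinds of cells.

- Subdivide $\mathcal T^*$ into closed segments of length at most $R^{b-2}$, where $b$ is the lowest band that occurs. Each segment is a cell, weighted by its length.
- For each anchor $A$, the **zone** $Z(A)=\{x:d(x,A)\le2\operatorname{diam}A\}$ is a cell of weight $5\operatorname{diam}A$.

The weight of a cell bounds its diameter. The total weight is at most $d(\mathcal T^*)+5d(B_1)$.

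A **$b$-cell** is a cell of weight at most $R^{b-2}$ that is not contained in a strictly heavier cell of weight at most $R^{b-2}$. For each band $b$ that occurs, the $b$-cells cover $\mathcal T^*$.

Let $j$ be in band $b$. The tree of $\mathcal T^*$ containing $f_j$ has diameter at least $\ell_j\ge\sigma_j$. We can therefore follow it from $f_j$ until we first reach distance $\sigma_j/8$. Let $Y_j$ consist of the $b$-cells that meet this path. Their intersection graph is connected, and $\mu(Y_j)\ge\sigma_j/8$. Since $R^{b-2}\le\sigma_j/8$, part (a) holds.

If (b) fails, some cell $o$ belongs to $Y_i$, $Y_j$ and $Y_k$, where the bands satisfy $b_i+2\le b_j$ and $b_j+3\le b_k$. Then $\sigma_i\le\sigma_j/8$, so
$$d(f_j,A_i)\le\sigma_j/4+\sigma_i/4+\sigma_i<\sigma_j.$$
Suppose $\operatorname{diam}A_i\ge\sigma_j$. Since $d(A_i,A_j)<2\sigma_j$, Lemmas 2(a) and 4(a) show that $B$ connects $A_i$ to $A_j$. This contradicts the choice of $A_j$.

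Hence $Z(A_i)$ has weight less than $5\sigma_j\le R^{b_k-2}$. By (a) and $\sigma_i\le\operatorname{diam}A_i$, this zone contains $o$ and is strictly heavier. So $o$ is not a $b_k$-cell, a contradiction.

By (b), it suffices to prove (c) when $G$ lies in one band $b$. Consider a component of the intersection graph of $\bigcup_{j\in G}Y_j$. Let $\mu'$ be its weight and $G'$ its set of requests. Place each $j\in G'$ at a cell of $Y_j$ containing $f_j$, and order the requests by a depth-first traversal of a rooted spanning tree.

The distance between consecutive facilities is at most the weight of the cells on the tree path between them. These paths use each tree edge at most twice. On each path, charge every cell except the highest to its parent edge. The highest cell weighs at most $R^{b-2}$. So the path through the facilities in this order has length at most $2\mu'+|G'|R^{b-2}$.

Cut the order into blocks of $R^2$ requests, of which the last may be shorter. A block receives its part of the path, and the edge from $f_j$ to $A_j$ for its request $j$ of largest reach. This makes all its facilities eligible. The extra edge has length at most $R^2\cdot R^{b-2}$ for a full block, and at most $8\mu'$ for the last block.

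The total length is at most $10\mu'+2|G'|R^{b-2}$. Finally, $R^{b-2}\le\sigma_j/M$ for every $j\in G'$. □

This gives the first stage of the algorithm.

**Lemma 6.** *For $L\ge2$, in time $|I|^{O(R^2)}\lg L$ we can compute a random partial plan of expected cost $O(\lg L)\cdot\mathrm{opt}$ that leaves each request unhandled with probability at most $1/L$.*

*Proof.* Use nonnegative variables $y_Q$ for pieces, $z_{Q,\lambda}$, $p_j$ and $x_{j,Q,\lambda}$. The last exists when $\lambda$ is active at $t_j$ and its facility is eligible for $j$ in $B\cup Q$. Impose
$$x_{j,Q,\lambda}\le z_{Q,\lambda}\le y_Q\le1,\qquad\sum_\lambda x_{j,Q,\lambda}\le y_Q,\qquad p_j+\sum_{Q,\lambda}x_{j,Q,\lambda}=1.$$
The costs of $y_Q$, $z_{Q,\lambda}$, $x_{j,Q,\lambda}$ and $p_j$ are $M\,d(Q)$, $\gamma(\lambda)$, $d(j,\lambda)$ and $\ell_j$, respectively.

For each facility used by $D^*$, choose its request of largest reach, and apply Lemma 5(c) to the chosen requests. Each facility obtains one piece that makes it eligible for all its requests. Associating its reference leases with that piece gives a feasible solution of cost $O(\mathrm{opt})$.

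One round of rounding makes the following independent choices.

1. Buy each $Q$ with probability $y_Q$.
2. If $Q$ is bought, buy each $\lambda$ with probability $z_{Q,\lambda}/y_Q$.
3. If $\lambda$ is bought for $Q$, offer it to each $j$ with probability $x_{j,Q,\lambda}/z_{Q,\lambda}$.
4. Offer rejection to each $j$ with probability $p_j$.

The expected cost of all purchases and offers is the LP value. Since $1-e^{-u}\ge u/2$ on $[0,1]$, request $j$ receives no offer with probability at most
$$(1-p_j)\prod_Q\Big(1-\tfrac12\sum_\lambda x_{j,Q,\lambda}\Big)\le e^{-1/2}.$$
Perform $\lceil2\ln L\rceil$ rounds, and let each request accept any one of its offers. □

### 4.4 Fallback prices

Let $\Lambda:=600\kappa$, and let $\rho$ be a power of two. Request $j$ is **live** at $\rho$ if
$$100a_j\le\rho\le\min\{\ell_j,Ra_j\}.$$
A live request is **crowded** at $\rho$ if the ball of radius $\rho$ around it contains either

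1. $\Lambda$ requests that are live at $\rho$ and pairwise more than $\rho/10$ apart, or
2. $R^4$ requests $i$ with $\rho/R^2\le a_i\le\rho$.

For each $\rho$, choose a maximal set $H_\rho$ of crowded requests that are pairwise more than $4\rho$ apart. Its members are called **hubs**.

The next lemma says that a short forest cannot be crowded at many scales. Its flavor is that of Jones's traveling salesman theorem [10].

**Lemma 7.** $\kappa M\sum_\rho\rho\,|H_\rho|=O(\mathrm{opt})$.

*Proof.* The balls of the hubs at one scale are disjoint. Hence hubs of the second kind contribute at most
$$R^{-4}\sum_i\sum_{\rho\le R^2a_i}\rho\le2R^{-2}\sum_ia_i$$
to $\sum_\rho\rho|H_\rho|$. This suffices, because $\kappa M\le R^2$.

For hubs of the first kind, split the scales into nine classes according to $\lg\rho\bmod9$. Process one class in increasing order. We maintain a finite cover of the segments of $B_1$ by closed sets, each of diameter at most $\rho/100$ when scale $\rho$ begins. The potential is the sum of the diameters. Starting with short segments, it is initially $d(B_1)$.

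Consider one of the $\Lambda$ requests $i$ that witness a hub. Its anchor is within $\rho/100$ of $i$ and has diameter at least $\rho$. So the anchor contains a path that stays within $\rho/50$ of $i$ and whose ends are $\rho/100$ apart. The covering sets that meet this path have total diameter at least $\rho/100$. No covering set meets two such paths, whether of the same hub or of different hubs.

For each hub, replace all sets that meet its paths by their union, which has diameter at most $3\rho$. The potential falls by at least $\Lambda\rho/100-3\rho\ge\Lambda\rho/200$. The invariant is preserved, since the next scale is at least $512\rho$. Thus these hubs contribute $O(d(B_1)/\Lambda)$ to $\sum_\rho\rho|H_\rho|$. □

Define the **fallback price** $\pi_j$ as the least power of two that is at least $100a_j$ and at which $j$ is crowded or not live.

**Lemma 8.** *Any set $S$ of requests can be handled, in polynomial time given the hubs, at cost $O(\mathrm{opt}+\sum_{j\in S}\pi_j)$.*

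*Proof.* Buy $B$ and $X_0$. For each hub $h\in H_\rho$, select at most $\kappa$ facilities within distance $5\rho$ of $h$, as follows.

- If $\kappa=K$, select a cheapest facility for each lease type.
- Otherwise, for each $i=0,\dots,\lceil\lg M\rceil$, select a facility offering the longest lease of price at most $2^i\rho$, if there is one.

Join each selected facility to $A(h)$ by an edge of length at most $6\rho$. By Lemma 7, these edges cost $O(\mathrm{opt})$.

If $\pi_j>\ell_j$, reject $j$. If $\pi_j>Ra_j$, join $g_j$ to $A(j)$ and use the default lease, at cost at most $(M+1)a_j\le2\pi_j$. Every other $j\in S$ is crowded at $\pi_j$.

Consider those of them that share one default lease, of price $\gamma$ at facility $g$. Let $i$ be one with the smallest fallback price $\rho$, and take $h\in H_\rho$ within $4\rho$ of $i$. The anchors $A(i)$ and $A(h)$ have diameter at least $\rho$ and are less than $5\rho$ apart. By Lemmas 2(a) and 4, one tree of $B$ contains $A(h)$ and the anchors of all these requests.

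If $\gamma\ge M\rho$, join $g$ to $A(i)$ at cost at most $\gamma$, and use the default lease.

Otherwise, since $g$ is within $5\rho$ of $h$, a facility selected for $h$ offers a lease at least as long for at most $\max\{2\gamma,\rho\}$. Buy it with the same starting time, and charge it to $2\gamma+\pi_i$. This facility is eligible for each request $j$ under consideration, and its distance from $j$ is at most $a_j+a_i+9\rho\le10\pi_j$. □

### 4.5 Groups

Call $j$ **hard** if $\pi_j\ge200a_j$. A hard request is live and not crowded at $\rho_j:=\pi_j/2$. **Window** $w$ consists of the requests with $a_j\in(R^{w-1},R^w]$. Put
$$\theta:=\ln(8\Lambda+1),\qquad L:=20\theta.$$

We partition a given set of hard requests by ball carving with truncated exponential radii, following Bartal [3]. Each window is treated separately. While requests remain in it:

1. choose a remaining request $c$ with the largest $\rho_c$;
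2. draw $\xi\in[0,1]$ with density proportional to $e^{-\theta\xi}$;
3. remove, as one **group**, all its remaining requests within distance $(1+\xi)\rho_c/10$ of $c$.

Every member $i$ of this group has $\rho_c/R^2\le a_i\le\rho_c$. Since $c$ is not crowded at $\rho_c$, the group has fewer than $R^4$ members.

**Lemma 9.** *Let $S$ be a set of these requests in one window. Suppose some point $x$ satisfies $d(j,x)\le\rho_j/L$ for all $j\in S$. Then the number $n_S$ of groups that meet $S$ satisfies $\mathbb E\,n_S\le2e$.*

*Proof.* Consider a step with center $c$ at which the remaining part $S'$ of $S$ is nonempty. Let $\rho'=\max_{j\in S'}\rho_j\le\rho_c$. The group can meet $S'$ only if $d(c,x)\le\rho_c/2$. Call such a step **near**.

Centers of near steps with the same value $\rho$ are more than $\rho/10$ apart and within $\rho$ of each other. They are live and not crowded at $\rho$, so there are fewer than $\Lambda$ of them.

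Let $\Psi(u)=\Pr[\xi\ge u]$ and $\nu=1/(e^\theta-1)=1/(8\Lambda)$. On $[0,1]$ we have $\Psi(u)+\nu=e^{-\theta u}/(1-e^{-\theta})$, and $\Psi$ is constant on either side of this interval. Therefore, for all real $u$ and all $\epsilon\ge0$,
$$\Psi(u)+\nu\le e^{\theta\epsilon}\big(\Psi(u+\epsilon)+\nu\big).$$

To meet $S'$, the radius must be at least $d(c,x)-\rho'/L$. A radius of at least $d(c,x)+\rho'/L$ removes all of $S'$. The corresponding values of $\xi$ differ by $\epsilon=\rho'/(\theta\rho_c)$. Thus, conditionally on the past,
$$\Pr[\text{the group meets }S']\le e\cdot\Pr[\text{the group contains }S']+2\nu\rho'/\rho_c .$$

At most one step removes all of a nonempty $S'$. The quantity $\rho'$ takes at most $n_S$ values. For each value, the sum of $\rho'/\rho_c$ over near steps is at most $2\Lambda$. Summing over near steps gives
$$\mathbb E\,n_S\le e+4\nu\Lambda\,\mathbb E\,n_S=e+\tfrac12\,\mathbb E\,n_S.\qquad\square$$

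### 4.6 The algorithm

> **Input:** an instance of MCFLe
>
> 1. compute the anchors and requests, and apply Lemma 4;
> 2. compute the hubs and the fallback prices;
> 3. compute the partial plan of Lemma 6, and let $D'$ be its unhandled requests;
> 4. send the requests of $D'$ that are not hard to the fallback, and carve the others into groups;
> 5. **foreach** group $G$, find by exhaustive search a cheapest way to add at most $|G|$ edges to $B$, buy at most $|G|$ leases, and either assign each $j\in G$ or send it to the fallback at price $\pi_j$;
> 6. handle all requests sent to the fallback by Lemma 8;
> 7. **return** the solution that Lemma 3 gives for the union of these purchases and decisions.

**Algorithm 1:** Approximation algorithm for MCFLe.

*Proof of Theorem 5.* Crowdedness can be tested by enumeration in time $|I|^{O(\kappa)}$. Groups have fewer than $R^4$ members, so the total time is $|I|^{O(M^4)}$.

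Line 3 has expected cost $O(\lg L)\cdot\mathrm{opt}=O(\lg\lg(\kappa+3))\cdot\mathrm{opt}$. Requests that are not hard have total fallback price $O(\sum_j a_j)=O(\mathrm{opt})$. By Lemmas 3, 4 and 8, it remains to exhibit choices for Line 5 of expected total cost $O(\mathrm{opt})$.

Call a hard request $j\in D'$ **close** if $j\in D^*$ and
$$d(j,f_j)+a_j\le\rho_j/(2L).$$
Send all other hard requests of $D'$ to the fallback. If $j\notin D^*$, its price is at most $2\ell_j$, and the reference plan pays $\ell_j$ for it. If $j\in D^*$, its price is less than $4L(d(j,f_j)+a_j)$, and $\Pr[j\in D']\le1/L$. The expected total is $O(\mathrm{opt})$.

Now condition on $D'$, which determines the close requests. We give them edges and leases.

*Edges.* A close request with $\sigma_j\le a_j/R$ buys its own edge from $f_j$ to $A_j$, at cost at most $a_j$. In each group, apply Lemma 5(c) to the other close requests. This uses at most $|G|$ edges in group $G$ and makes every required $f_j$ eligible.

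These other requests satisfy $a_j/R<\sigma_j\le\rho_j\le Ra_j$, so those of one band lie in at most three windows. By Lemma 5(b), each cell is used in at most fifteen windows. By Lemma 5(a), any point $x$ of a cell of $Y_j$ satisfies
$$d(j,x)\le d(j,f_j)+\sigma_j/4\le\rho_j/L.$$
Lemma 9 now shows that each cell is used by $O(1)$ groups in expectation. So the expected cost of the edges is $O(M\mu(\text{all cells})+\sum_j\sigma_j+\sum_ja_j)=O(\mathrm{opt})$.

*Leases.* Fix a reference lease of price $\gamma$, and consider its close requests in window $w$. By Lemma 9, applied at its facility, they meet $O(1)$ groups in expectation. There are three cases.

- If $\gamma\le R^{w-1}$, each request buys its own copy of the lease, at cost at most $a_j$.
- If $\gamma\ge R^{w+5}$, the requests go to the fallback. Since $\pi_j\le2Ra_j$, each group pays at most $2R^{w+5}$ for them. The expected sum over these windows is geometric, and is $O(\gamma)$.
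- In the at most six other windows, each group containing such a request buys one copy. The expected cost is $O(\gamma)$.

Each group $G$ buys at most $|G|$ leases, and every assigned request pays its reference distance $d(j,f_j)$. Summing over the reference leases gives $O(\mathrm{opt})$, which completes the proof. □

**Corollary 1.** *CFLe has a randomized algorithm with running time $|I|^{O(M^4)}$ and expected ratio $O(\lg\lg(\kappa+3))$.*

*Proof.* Pair every client with $r$. The resulting MCFLe optimum is at most the CFLe optimum. Run Algorithm 1 and apply $\mathrm{cl}$ to its core. Join to $r$ each tree $A$ with $d(r,A)\le d(A)$, and discard the other trees with their leases. This multiplies the core cost by at most 22. Lease $r$ at all times, for free.

Suppose the route of client $j$ paid $\omega$. By Lemma 2(b), either $d(j,r)\le2\omega$, or some tree $A$ contains active facilities $x,y$ with $d(j,x)+d(y,r)\le2\omega$. If $A$ was kept, assign $j$ to $x$. If it was discarded, then $d(A)<d(y,r)\le2\omega$, so $d(j,r)\le4\omega$. In each case $j$ pays at most $4\omega$. □

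## 5 Future research directions

The exponent in the running time of Algorithm 1 depends on $M$. We do not know whether the same ratio can be reached in time $f(M)\cdot|I|^{O(1)}$, and we make no claim about the best ratio when $M$ is part of the input, beyond its being unbounded. For leased cores we proved only a lower bound. It would be interesting to decide whether $O(\lg\gamma_1^E)$ is achievable for LeCFLe with a fixed number of edge lease types.

## References

1. Anthony, B.M., Gupta, A.: Infrastructure leasing problems. In: Proc. IPCO, LNCS, vol. 4513, pp. 424–438 (2007)
2. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM 45(3), 501–555 (1998)
3. Bartal, Y.: Probabilistic approximations of metric spaces and its algorithmic applications. In: Proc. 37th FOCS, pp. 184–193 (1996)
4. Bateni, M., Hajiaghayi, M., Marx, D.: Approximation schemes for Steiner forest on planar graphs and graphs of bounded treewidth. J. ACM 58(5) (2011). arXiv:0911.5143
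5. Borchers, A., Du, D.Z.: The $k$-Steiner ratio in graphs. SIAM J. Comput. 26(3), 857–869 (1997)
6. Feige, U.: A threshold of $\ln n$ for approximating set cover. J. ACM 45(4), 634–652 (1998)
7. Goemans, M.X., Williamson, D.P.: A general approximation technique for constrained forest problems. SIAM J. Comput. 24(2), 296–317 (1995)
8. Grandoni, F., Rothvoß, T.: Approximation algorithms for single and multi-commodity connected facility location. In: Proc. IPCO, LNCS, vol. 6655, pp. 248–260 (2011)
9. Guha, S., Khuller, S.: Greedy strikes back: Improved facility location algorithms. J. Algorithms 31(1), 228–248 (1999)
10. Jones, P.W.: Rectifiable sets and the traveling salesman problem. Invent. Math. 102, 1–15 (1990)
11. Kumar, A., Gupta, A., Roughgarden, T.: A constant-factor approximation algorithm for the multicommodity rent-or-buy problem. In: Proc. 43rd FOCS, pp. 333–342 (2002)
12. de Lima, M.S., San Felice, M.C., Lee, O.: Connected facility leasing problems. In: Proc. ICTCS (2017)
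13. Lin, J.H., Vitter, J.S.: $\varepsilon$-approximations with minimum packing constraint violation. In: Proc. 24th STOC, pp. 771–782 (1992)
14. Lund, C., Yannakakis, M.: On the hardness of approximating minimization problems. J. ACM 41(5), 960–981 (1994)
15. Meyerson, A.: The parking permit problem. In: Proc. 46th FOCS, pp. 274–282 (2005)
16. Nagarajan, C., Williamson, D.P.: Offline and online facility leasing. Discrete Optim. 10(4), 361–370 (2013)
17. Ravi, R., Sinha, A.: Approximation algorithms for multicommodity facility location problems. SIAM J. Discrete Math. 24(2), 538–551 (2010)
18. Raz, R.: A parallel repetition theorem. SIAM J. Comput. 27(3), 763–803 (1998)
19. Trevisan, L.: Non-approximability results for optimization problems on bounded degree instances. In: Proc. 33rd STOC, pp. 453–461 (2001)
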